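# Optimal Approximation of Distances between Reach Flowpipes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest Skorokhod distance $V$ between two continuous traces, each confined to a linearly interpolated sequence of polytopes. Majumdar and Prabhu gave an upper bound $\beta$ on $V$, with no guarantee on its quality and with a polynomial time algorithm only under side conditions.

We prove that $V\le\beta\le 3V$ in every norm. We compute $\beta$ exactly in polynomial time, without side conditions, for the $L_\infty$ norm in any dimension and the $L_1$ norm in fixed dimension. The factor 3 is optimal: approximating $V$ within any smaller constant factor is NP-hard, even for scalar traces. Moreover, for the $L_\infty$ norm in a certain fixed dimension, no algorithm computes $V$ or approximates it within a factor below $5/3$.

## 1 Introduction

Quantitative conformance measures how far the behaviours of one dynamical system can stray from those of another. The Skorokhod metric $\mathcal D_S$ suits this task because it charges for errors in both value and timing [8], and it is computable in polynomial time on polygonal traces [12]. Systems with uncertain inputs have sets $F_1,F_2$ of traces, and the relevant quantity is then the *variation distance*
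$$\mathcal D_{\rm var}(F_1,F_2)=\sup_{f_1\in F_1,\ f_2\in F_2}\mathcal D_S(f_1,f_2).$$

Reachability analysis provides only *reachpipes* $R_1,R_2$, which are time-varying polytopes enclosing the traces. The best upper bound that follows from these enclosures is the variation distance $V$ between the sets of all traces inside $R_1$ and $R_2$.

The main theorem of Majumdar and Prabhu [13, Section 6] computes bounds $\beta_{\min}\le \mathcal D_{\rm var}(F_1,F_2)\le\beta_{\max}$. Their lower bound is the best that the enclosures allow. Their upper bound $\beta=\beta_{\max}$ is shown only to be at least $V$. They approximate it by binary search, using either the theory of the reals or a polynomial time procedure that needs the nonempty free-space intervals to be sufficiently long.

We strengthen this theorem and determine how far polynomial time algorithms can go.

1. In every norm, $V\le\beta\le V+\Delta\le 3V$, where $\Delta$ is the largest diameter of a reach set.
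2. For a polyhedral norm, $\beta$ is the Skorokhod distance between two ordinary polygonal traces. Hence it is exactly computable in polynomial time for $L_\infty$, and for $L_1$ in fixed dimension.
3. For every $\varepsilon>0$, distinguishing $V\le1+\varepsilon$ from $V\ge3$ is NP-hard in dimension one.
4. For $L_\infty$ in a certain fixed dimension, distinguishing $V\le1$ from $V\ge5/3$ is undecidable.

These ratios compare $\beta$ with $V$. The distance between the actual systems may be far smaller than $V$ if the enclosures are loose.

The closest other work concerns the largest Fréchet distance between *uncertain curves*, where one vertex is chosen from each of a sequence of regions. Ahn et al. [1] approximate the discrete version, with factors that depend on the sizes or separation of the regions. The continuous version is NP-hard in the plane [4] and on the line [5]. A trace in a reachpipe may turn arbitrarily often between samples, so those results concern a different maximum. This freedom drives both our approximation guarantee and our undecidability result.

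Our reductions borrow from [4, 5] the plan of letting the curves encode an assignment while the matching selects a constraint. Interlaced integer heights and synchronizing spikes were used by Buchin, Ophelders and Speckmann [6] to rule out, under SETH, strongly subquadratic approximation within a factor below 3 for two given curves.

**Outline of the Paper.** Section 2 fixes notation. Section 3 proves the guarantee for $\beta$ and computes it. Sections 4 and 5 contain the two reductions, and Section 6 states the combined theorem. Three technical proofs are in the Appendix.

## 2 Preliminaries: Traces & Reachpipes

### 2.1 Trace Metrics

A *trace* is a continuous map from a nondegenerate compact interval to $(\mathbb R^d,\|\cdot\|)$. A *retiming* is an increasing continuous bijection between two such intervals.

**Definition 1 (Skorokhod and Fréchet Distances).** For traces $f,g$ on $I_1,I_2$, with $r$ ranging over retimings $I_1\to I_2$, put
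$$\mathcal D_S(f,g)=\inf_r\max_{s}\max\{|r(s)-s|,\ \|f(s)-g(r(s))\|\}.$$
The Fréchet distance $\mathcal D_F(f,g)$ is obtained by omitting the term $|r(s)-s|$.

We use the standard fact that $\mathcal D_F$ is unchanged if either trace may wait while the other moves (see [2, 12]). In particular, it ignores constant pieces. The distance between two concatenations is at most the largest distance between corresponding pieces. For traces on $[0,1]$,
$$\mathcal D_F\le\mathcal D_S\le\max\{1,\mathcal D_F\}.\tag{1}$$

### 2.2 Reachpipe Distances

A *polygonal polytope-reachpipe* (PPR) is given by times $t_1<\dots<t_m$, with $m\ge2$, and nonempty convex polytopes $R(t_i)$, called its *samples*. It is completed by
$$R((1-\lambda)t_i+\lambda t_{i+1})=\{(1-\lambda)p+\lambda q:\ p\in R(t_i),\ q\in R(t_{i+1})\},\qquad 0\le\lambda\le1 .$$
The set of traces $f$ with $f(t)\in R(t)$ for all $t$ is $\mathsf{Fp}(R)$. In algorithmic statements, times are rational and samples are given by rational linear inequalities.

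**Definition 2 (Reachpipe Distances [13]).** Let $R_1,R_2$ be PPRs on $I_1,I_2$, and let $\Phi(P,Q)=\max_{p\in P,q\in Q}\|p-q\|$. Put
$$V=\mathcal D_{\rm var}(\mathsf{Fp}(R_1),\mathsf{Fp}(R_2)),\qquad
\beta=\inf_r\max_s\max\{|r(s)-s|,\ \Phi(R_1(s),R_2(r(s)))\}.$$

The bound $\beta$ uses one retiming for all pairs of traces, so $V\le\beta$. The inequality can be strict.

**Example 1.** Let $R_1=R_2$ have samples $[0,1]$, $[-1,1]$, $[-1,0]$ at times $0,\frac12,1$. Every set $R_2(t)$ contains $1$ or $-1$, so $\beta=2$.

Any two traces lie in $[0,1]$ before their first zeros and in $[-1,0]$ after their last zeros. In between, each can wait at $0$ while the other moves. Thus $V\le1$ by (1), and the starting values $0$ and $1$ give $V=1$. ∎

## 3 The Reachpipe Upper Bound

### 3.1 Approximation Guarantee

We need two properties of a PPR $R$.

* There is a constant $\kappa$ such that every point of $R(s)$ is within $\kappa|s-t|$ of $R(t)$. This follows from the interpolation formula.
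* Given finitely many distinct times $s_i$ and points $p_i\in R(s_i)$, some polygonal $f\in\mathsf{Fp}(R)$ has $f(s_i)=p_i$. Indeed, the graph of $R$ between consecutive samples is convex, so we may choose points at the remaining sample times and interpolate.

Fix one $\kappa$ for both $R_1$ and $R_2$. Let $\Delta$ be the largest diameter of a set $R_j(t)$. It is attained at a sample.

**Lemma 1 (Diameter Bound).** $\Delta\le2V$.

*Proof.* By symmetry, consider $p,p'\in R_1(s)$. Fix a polygonal $g\in\mathsf{Fp}(R_2)$, with Lipschitz constant $\mu$. Given $n$, take times $s_1<\dots<s_{2n}$ within $1/n$ of $s$. Choose $f\in\mathsf{Fp}(R_1)$ with $f(s_i)$ within $\kappa/n$ of $p$ for odd $i$, and within $\kappa/n$ of $p'$ for even $i$.

Some retiming $r$ has $\|f-g\circ r\|\le V+1/n$ everywhere. For some $i$ we have $r(s_{2i})-r(s_{2i-1})\le|I_2|/n$. Therefore
$$\|p-p'\|\le 2\kappa/n+2(V+1/n)+\mu|I_2|/n .$$
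Let $n\to\infty$. ∎

Comparing $\beta$ with an arbitrary pair of traces loses one diameter for each pipe. Traces that sweep rapidly through their pipes lose only one diameter in total.

**Theorem 1 (Approximation Guarantee).** For any two PPRs and any norm, $V\le\beta\le V+\Delta\le3V$.

*Proof.* It remains to prove the middle inequality. Let $0<2\eta<\min(|I_1|,|I_2|)$, and partition each $I_j$ into intervals, called cells, of length at most $\eta$.

Choose $f_j\in\mathsf{Fp}(R_j)$ so that, for each cell $[a,b]$, every point of $R_j(a)$ is within $(1+\kappa)\eta$ of $f_j([a,b])$. To do so, assign the points of a finite $\eta$-net of $R_j(a)$ to distinct times in $(a,b)$, move each by at most $\kappa\eta$ into the pipe, and interpolate. Let $r$ be a retiming whose Skorokhod cost for $f_1,f_2$ is at most $V+\eta$.

Fix $s\in I_1$, $p\in R_1(s)$ and $q\in R_2(r(s))$. Grow a closed interval $J$ continuously from $\{s\}$ until $\max(|J|,|r(J)|)=2\eta$.

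Suppose $|J|=2\eta$. Then $J$ contains a cell, so $\|p-f_1(s')\|\le(1+3\kappa)\eta$ for some $s'\in J$. Also $f_2(r(s'))$ is within $2\kappa\eta$ of $R_2(r(s))$, and hence within $2\kappa\eta+\Delta$ of $q$. It follows that
$$\|p-q\|\le V+\Delta+(2+5\kappa)\eta .$$
If instead $|r(J)|=2\eta$, the same bound follows by exchanging the pipes. Since $|r(s)-s|\le V+\eta$, the right-hand side also bounds $\beta$. Let $\eta\to0$. ∎

### 3.2 Exact Computation

Suppose $\|x\|=\max_{u\in U}\langle u,x\rangle$ for a finite set $U=-U$. We can take $|U|=2d$ for $L_\infty$ and $|U|=2^d$ for $L_1$. Using support functions, a familiar representation of reach sets [11], define traces in $\mathbb R^U$ by
$$\hat f(s)_u=\max_{p\in R_1(s)}\langle u,p\rangle,\qquad \check g(t)_u=\min_{q\in R_2(t)}\langle u,q\rangle .$$

**Proposition 1 (From Reachpipes to Traces).** The traces $\hat f,\check g$ are polygonal, with breakpoints at the sample times, and $\beta=\mathcal D_S(\hat f,\check g)$ for the $L_\infty$ norm on $\mathbb R^U$. Consequently, $\beta$ is exactly computable in polynomial time for $L_\infty$, and in $2^{O(d)}$ times polynomial time for $L_1$.

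*Proof.* By the interpolation formula, each coordinate is affine between samples. We have
$$\hat f(s)_u-\check g(t)_u=\max_{p\in R_1(s),\,q\in R_2(t)}\langle u,p-q\rangle .$$
This number has absolute value at most $\Phi(R_1(s),R_2(t))$, with equality for some $u$. Thus $\|\hat f(s)-\check g(t)\|_\infty=\Phi(R_1(s),R_2(t))$, which proves the identity.

The vertices of the two traces are found with $|U|$ linear programs per sample. By [12], the $L_\infty$ Skorokhod distance of polygonal traces is exactly computable in time polynomial in their size, including the dimension. ∎

**Remark: The $L_1$ Norm.** Unless P = NP, the dependence on $d$ cannot be made polynomial for $L_1$, because norm maximization is hard [3]. Given a graph on $n$ vertices, let $R_2\equiv\{0\}$ and
$$R_1\equiv\{(x/2n,\ (x_u-x_v)_{uv\text{ an edge}}):x\in[0,1]^n\},$$
both on $[0,1]$. Then $V=\beta$, and the integer part of this number is the size of a maximum cut. The polynomial time claim for $L_1$ in [13, Section 5.2.5] therefore also needs a restriction on the dimension.

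## 4 Hardness for Scalar Reachpipes

In this section and the next, the norm is $L_\infty$.

### 4.1 Selecting a Shift

A *block* is a PPR whose first and last samples are $\{0\}$ and whose points have nonnegative first coordinate. Blocks will be compared under $\mathcal D_F$, so we leave their sample times unspecified.

Let $N\ge1$ and $H\ge13$ be integers, and let $\emptyset\ne C\subseteq\{-N,\dots,N\}$. Consider two rows $(A_i)_{i\in\mathbb Z}$ and $(B_i)_{i\in\mathbb Z}$ of blocks inside $[-H,H]^d$. Assume that $A_i=Q_A$ and $B_i=Q_B$ for $|i|>N$, where $Q_A,Q_B$ are single polygonal traces. For a choice $\omega$ of traces $a_i\in\mathsf{Fp}(A_i)$ and $b_i\in\mathsf{Fp}(B_i)$, put
$$\mathrm{cost}(\omega,c)=\max_i\mathcal D_F(a_i,b_{i+c}),$$
and define
$$W=\sup_\omega\min_{c\in C}\mathrm{cost}(\omega,c),\qquad W^\dagger=\min_{c\in C}\sup_\omega\mathrm{cost}(\omega,c).$$

**Lemma 2 (Shift Selection).** In time polynomial in $N$, $H$ and the block sizes, one can construct PPRs on $[0,1]$, in the same dimension, such that
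$$\min\{3,W\}\le V\le\max\{1,W\}\qquad\text{and}\qquad\beta\ge\min\{3,W^\dagger\}.$$

The proof is in the Appendix.

### 4.2 Comparison Blocks

Fix $k\ge2$. Put $K=2k+12$ and $T(j)=\max\{0,K-|j-K|\}$. *Tooth $j$* is the scalar polygonal trace $0,T(j),0$. Let $Q_0$ and $Q_1$ be the concatenations, in increasing order, of the even and the odd teeth respectively. Teeth of height zero are omitted.

For $0\le\ell\le k$, put $h=\ell+6$. Obtain the block $P_\ell$ from $Q_{\ell\bmod2}$ by two changes.

* Replace tooth $h$ by the pipe with samples $\{0\},\{h\},[h,h+2],\{h\},\{0\}$.
* Lower tooth $K+h$ from height $K-h$ to height $K-h-2$.

A trace $f\in\mathsf{Fp}(P_\ell)$ has maximum $h+p(f)$ on tooth $h$, for some $p(f)\in[0,2]$. We call $p(f)$ its *value*.

**Lemma 3 (Comparison).** Let $f\in\mathsf{Fp}(P_\ell)$ and, for (b) and (c), let $\ell<k$ and $g\in\mathsf{Fp}(P_{\ell+1})$.

(a) $\mathcal D_F(Q_0,Q_1)\le1$ and $\mathcal D_F(f,Q_{(\ell+1)\bmod2})\le1$.

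(b) $\mathcal D_F(f,g)\le1+\max\{0,p(g)-p(f)\}$.

(c) If $f$ is the lower boundary of $P_\ell$ and $g$ is the upper boundary of $P_{\ell+1}$, then $\mathcal D_F(f,g)\ge3$.

*Proof.* For (a) and (b), match tooth $j$ of the first trace with tooth $j+1$ of the second. Matched fixed teeth, including lowered ones, differ in height by at most 1. On tooth $h$ of $f$, let the two traces rise together to $h$ and $h+1$, and descend together at the end.

In (a), the second trace waits at $h+1$ while $f$ moves in $[h,h+2]$.

In (b), $g$ waits at $h+1$ until $f$ reaches $h+p(f)$. Then $f$ waits while $g$ makes its whole excursion in $[h+1,h+1+p(g)]$. Finally $g$ waits at $h+1$ while $f$ completes its excursion. This gives the stated bound.

For (c), suppose a retiming has cost less than 3. The $K/2$ teeth $h+1,h+3,\dots,K+h-1$ of $g$ have height at least 6. Their tops are matched to values of $f$ above 3, and the zeros between them to values below 3. Each tooth of $f$ is unimodal, so the tops are matched to distinct teeth of $f$, in order.

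The first top has height $h+3$, so its partner has index at least $h+2$. The last has height $K-h+1$. All teeth of $f$ from index $K+h$ onwards have height at most $K-h-2$, so the last partner has index at most $K+h-2$. But $f$ has only $K/2-1$ teeth in this range. ∎

### 4.3 Reduction from Hypergraph Colouring

A colouring of a hypergraph is proper if no edge is monochromatic. Dinur, Regev and Smyth [9] (see also [14]) proved that, for every fixed $k\ge2$, it is NP-hard to distinguish 3-uniform hypergraphs with a proper 2-colouring from those with no proper $k$-colouring.

Take a nonempty 3-uniform hypergraph on $n$ vertices, none of them isolated. We unfold it into a forest with levels $X_0,\dots,X_k$, in the spirit of Zykov's construction [15]. The roots $X_0$ are the vertices. For $\ell<k$, let $E_\ell$ consist of the three-element subsets of $X_\ell$ whose roots form an edge, and put
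$$X_{\ell+1}=\{(x,e):x\in e\in E_\ell\}.$$
We call $(x,e)$ the *$e$-child* of $x$. By induction, every root has descendants on every level, and $|X_\ell|\le n^{3^\ell}$.

**Lemma 4 (Placement).** For fixed $k$, one can compute in polynomial time distinct integers $\mathrm{pos}(x)$ for the nodes, and integers $c_e$ for $e\in\bigcup_\ell E_\ell$, with the following property. If $x$ has even level and $y$ has odd level, then $\mathrm{pos}(y)-\mathrm{pos}(x)=c_e$ exactly when one of $x,y$ is the $e$-child of the other.

The proof is in the Appendix.

**Theorem 2 (Optimality of the Factor 3).** Fix $\varepsilon>0$. For scalar PPRs, it is NP-hard to distinguish $V\ge3$ from $V\le1+\varepsilon$. Also, there are scalar PPRs with $V\le1+\varepsilon$ and $\beta\ge3$.

*Proof.* Choose $k\ge2$ with $2/k\le\varepsilon$. For each $x\in X_\ell$, place a copy of $P_\ell$ at position $\mathrm{pos}(x)$, in row $A$ if $\ell$ is even and in row $B$ otherwise. Fill the rest of row $A$ with $Q_0$ and the rest of row $B$ with $Q_1$. Apply Lemma 2 with $C=\{c_e\}$ and $H=K$. The integers constructed in the proof of Lemma 4 are polynomially bounded, so $N$ is too.

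For $e\in E_\ell$, the shift $c_e$ aligns the three members of $e$ with their $e$-children. It aligns no other two nodes. By Lemma 3(a), every other aligned pair has distance at most 1.

*Suppose $\chi:X_0\to\{0,1\}$ is a proper colouring.* For a node of level $\ell$ with root $v$, choose the lower boundary of its block if $\chi(v)+\ell$ is even, and the upper boundary otherwise. Every $e\in E_\ell$ has a member with the lower boundary, and the $e$-child of that member has the upper boundary. By Lemma 3(c), $W\ge3$. Hence $V\ge3$.

*Suppose there is no proper $k$-colouring.* Fix any choice of traces. Let $M_\ell(v)\in[0,2]$ be the largest value among the level $\ell$ nodes with root $v$. By telescoping, each $v$ has a level $\ell(v)<k$ with
$$M_{\ell(v)+1}(v)-M_{\ell(v)}(v)\le2/k .$$
The colouring $v\mapsto\ell(v)$ has a monochromatic edge, of colour $\ell$ say. For each of its three vertices $v$, take a node attaining $M_\ell(v)$. These nodes form some $e\in E_\ell$, and each $e$-child exceeds its parent in value by at most $2/k$. By Lemma 3(b), the shift $c_e$ has cost at most $1+2/k$. Hence $V\le1+2/k$.

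For the last assertion, Lemma 3(c) shows that any one shift can be made to cost at least 3. So $W^\dagger\ge3$ and $\beta\ge3$ for every hypergraph. The complete 3-uniform hypergraph on $2k+1$ vertices has no proper $k$-colouring, and gives the required example. ∎

## 5 Uncomputability of the Variation Distance

### 5.1 Subword Systems

Let $\Sigma$ be a finite alphabet and $\Sigma_*=\Sigma\cup\{*\}$. A *coding* is a map $\phi:\Sigma_*\to\Sigma_*$ fixing $*$. It acts on words over $\Sigma$ letter by letter, erasing the letters sent to $*$. Write $w\sqsubseteq w'$ if $w$ is a subsequence of $w'$. The *padding* of $a_1\cdots a_n$ is the sequence $*,a_1,*,\dots,*,a_n,*$.

A *subword system* is a simple bipartite graph with at least one edge, in which each node $v$ carries a word $z_v$ over $\Sigma$, either unknown or constant. Each edge carries one constraint $\psi(z_u)\sqsubseteq\phi(z_v)$, where $\phi,\psi$ are codings. We call $u$ the *guest* and $v$ the *host* of the constraint. Related constraints occur in the Post embedding problem [7].

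**Lemma 5 (Undecidable Systems).** There is a family of subword systems, differing only in their constant words, for which solvability is undecidable.

The proof is in the Appendix.

### 5.2 Words as Loops in a Polytope

Let $S$ be the polytope of *states* $(x,y)\in[0,1]^{\Sigma_*}\times[0,1]^{\Sigma_*}$ satisfying
$$x_a\le y_a\ \ (a\in\Sigma_*),\qquad x_a+y_b\le1\ \ (a\ne b\text{ in }\Sigma_*),\qquad y_a+y_b\le1\ \ (a\ne b\text{ in }\Sigma).$$
A symbol $a$ is *active* if $x_a>\frac12$ and *exposed* if $y_a>\frac12$. Write $\mathbf 1_a$ for a unit vector. A *loop* is a polygonal trace in $S$ that starts and ends at $\sigma=(0,\mathbf 1_*)$.

For each $a\in\Sigma$, take the maximal time intervals of a loop on which $a$ is exposed. Keep those on which $a$ is active at some time. There are finitely many kept intervals, and they are open and pairwise disjoint. Their letters, in order, form the *word* of the loop.

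Label the closed gaps before, between and after these intervals by $*$. This divides the loop into *pieces*, whose labels spell the padding of its word. The inequalities defining $S$ give three facts.

* **(F1)** On a piece, only its label can be active.
* **(F2)** At an endpoint of a piece, nothing is active and only $*$ can be exposed. Indeed, the state there is $\sigma$ or has $y_a=\frac12$ for some $a\in\Sigma$.
* **(F3)** A piece labelled $a\in\Sigma$ contains a time at which only $a$ is exposed, namely any time at which $a$ is active.

Every word has a *standard loop*. If its padding is $b_1,\dots,b_m$, this loop visits $(0,\mathbf 1_{b_j}),(\mathbf 1_{b_j},\mathbf 1_{b_j}),(0,\mathbf 1_{b_j})$ for each $j$ in turn. Between $j$ and $j+1$ it visits $(0,\mathbf 1_{b_j}+\mathbf 1_{b_{j+1}})$, which lies in $S$ because one of the two symbols is $*$.

The word of this loop is the given word. Its domain splits into consecutive closed intervals such that, on the $j$th, $y_{b_j}=1$ throughout and $x_{b_j}=1$ at an interior time.

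### 5.3 Constraint Blocks

Fix a subword system. Introduce a coordinate for each constraint $\psi(z_u)\sqsubseteq\phi(z_v)$ and each pair $a,b\in\Sigma_*$ with $\phi(a)=\psi(b)$. For each node $w$, define an affine map $\Lambda_w$ on $S$ whose value in this coordinate is
$$\tfrac43x_a-\tfrac12\ \text{ if }w=v,\qquad \tfrac12-\tfrac43y_b\ \text{ if }w=u,\qquad 0\ \text{ otherwise}.$$
All these values lie in $[-\frac56,\frac56]$.

Consider a host state $(x,y)$ and a guest state $(x',y')$. In the coordinates of their constraint, $\Lambda_v(x,y)-\Lambda_u(x',y')$ equals $\frac43(x_a+y'_b)-1$. In every other coordinate, at least one of the two maps vanishes, since the graph is simple. Hence:

* **(D1)** The two images are within distance 1, unless $\phi(a)=\psi(b)$ for some $a$ active in the host and some $b$ exposed in the guest.
* **(D2)** Their distance is $5/3$ if $x_a=y'_b=1$ for some $a,b$ with $\phi(a)=\psi(b)$.

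Add a new first coordinate. The block of an unknown node $w$ has the samples
$$(0,0),\ \ (0,\Lambda_w\sigma),\ \ (10,\Lambda_w\sigma),\ \ \{10\}\times\Lambda_wS,\ \ \{10\}\times\Lambda_wS,\ \ (10,\Lambda_w\sigma),\ \ (20,\Lambda_w\sigma),\ \ (0,0).$$
Every loop gives a trace of this block, by running its image between the two middle samples. Conversely, between the two samples $(10,\Lambda_w\sigma)$, every trace of the block is a closed path in $\{10\}\times\Lambda_wS$. This path is a uniform limit of images of loops: approximate it by a polygon and lift the vertices to $S$.

The block of a constant node is the single trace given by the standard loop of its word.

**Lemma 6 (Testing a Constraint).** Let $f,g$ be the host and guest traces given by loops with words $z_v,z_u$.

(a) If the constraint fails, then $\mathcal D_F(f,g)\le1$.

(b) If the constraint holds and both loops are standard, then $\mathcal D_F(f,g)\ge5/3$.

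*Proof.* Let $c_1,\dots,c_m$ be the padding of $\psi(z_u)$. Consecutive entries are different.

(a) Traverse the segments outside the loops simultaneously. By (D1), this costs at most 1.

By (F2) and (F3), the guest loop has times $t_1<\dots<t_m$ such that every symbol $b$ exposed at $t_j$ has $\psi(b)=c_j$. Move the guest to $t_1$, and let the host traverse its pieces in order. Whenever the guest is at $t_j$ and the next host piece has a label $a$ with $\phi(a)=c_j$, first move the guest to $t_{j+1}$.

The guest moves only while the host is at an endpoint of a piece. The host traverses a piece labelled $a$ only while the guest waits at some $t_j$ with $c_j\ne\phi(a)$. By (F1), (F2) and (D1), the distance stays at most 1.

If the guest ever had to advance from $t_m$, then $c_1,\dots,c_m$ would be a subsequence of the $\phi$-images of the host labels. This would give $\psi(z_u)\sqsubseteq\phi(z_v)$. So the host finishes its loop, after which the guest can finish too.

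(b) Let $G$ be the guest's time interval from the sample $(0,\Lambda_u\sigma)$ to the sample $(20,\Lambda_u\sigma)$. Regard its state as $\sigma$ on the two segments of $G$ outside the loop. Then $G$ splits into consecutive closed intervals $G_1,\dots,G_m$ such that, at every time in $G_j$, some $b$ with $\psi(b)=c_j$ has $y'_b=1$. Since the constraint holds, the host loop has times $s_1<\dots<s_m$ such that, at $s_j$, some $a$ with $\phi(a)=c_j$ has $x_a=1$.

Suppose a retiming $r$ has cost below $5/3$. At time $s_j$, the host's first coordinate is 10 and has never been larger. Hence $r(s_j)\in G$. By (D2), $r(s_j)\notin G_j$. Induction on $j$ gives $r(s_j)>\max G_j$, which is impossible for $j=m$. ∎

**Theorem 3 (Uncomputability).** There is a dimension $d_0$ such that no algorithm distinguishes $V\ge5/3$ from $V\le1$ for PPRs in $(\mathbb R^{d_0},L_\infty)$.

*Proof.* Take a system from Lemma 5. The dimension of its blocks does not depend on the constant words. Place the block of the $i$th node at position $2^i$, in row $A$ or $B$ according to the bipartition. Fill all other positions with the polygonal trace $(0,0),(20,0),(0,0)$, which is within Fréchet distance $5/6$ of every trace of every block.

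Let $C$ contain $2^j-2^i$ for each edge joining node $i$ in row $A$ to node $j$ in row $B$. A nonzero difference of two powers of 2 determines both powers. So each shift aligns the two nodes of one constraint and no other two nodes. Apply Lemma 2 with $H=20$.

If the system has a solution, its standard loops give $W\ge5/3$ by Lemma 6(b). Hence $V\ge5/3$.

Otherwise, the words of any choice of loops violate some constraint. By Lemma 6(a), the corresponding shift has cost at most 1. The minimum cost over the finitely many shifts is continuous under uniform limits, so $W\le1$. Hence $V\le1$. ∎

## 6 Optimal Variation Distance Bounds

**Theorem 4 (Main Theorem).** Let $R_1,R_2$ be PPRs in $\mathbb R^d$, and let $F_j\subseteq\mathsf{Fp}(R_j)$ be nonempty sets of traces.

1. For every norm,
$$\mathcal D_{\rm var}(F_1,F_2)\le V\le\beta\le V+\Delta\le3V .$$
The constant in $\beta\le3V$ cannot be lowered, even for $d=1$.
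2. For rational input, $\beta$ is exactly computable in polynomial time for $L_\infty$, and in $2^{O(d)}$ times polynomial time for $L_1$.
3. For each fixed $1\le c<3$, computing a rational $b$ with $V\le b\le cV$ is NP-hard, even for $d=1$.
4. For $L_\infty$ in dimension $d_0$ and $1\le c<5/3$, no algorithm computes such a $b$ on all inputs.

*Proof.* Part 1 follows from Theorems 1 and 2, and part 2 is Proposition 1. For part 3, choose $\varepsilon$ with $c(1+\varepsilon)<3$. Comparing $b$ with 3 then separates the cases of Theorem 2. For part 4, comparing $b$ with $5/3$ separates the cases of Theorem 3. ∎

## 7 Conclusions

The upper bound of Majumdar and Prabhu is within a factor 3 of the best bound that reachpipe enclosures support, and within one reach set diameter of it. For $L_\infty$, and for $L_1$ in fixed dimension, it can be evaluated exactly in polynomial time. No polynomial time method has a better constant ratio unless P = NP. We leave open which factors between $5/3$ and 3 are achievable with unlimited time, and whether $V$ is computable for scalar reachpipes.

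## References

[1] H.-K. Ahn, C. Knauer, M. Scherfenberg, L. Schlipf, A. Vigneron. Computing the discrete Fréchet distance with imprecise input. *Int. J. Comput. Geom. Appl.* 22, 2012.

[2] H. Alt, M. Godau. Computing the Fréchet distance between two polygonal curves. *Int. J. Comput. Geom. Appl.* 5, 1995.

[3] H. Bodlaender, P. Gritzmann, V. Klee, J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica* 10, 1990.

[4] K. Buchin, C. Fan, M. Löffler, A. Popov, B. Raichel, M. Roeloffzen. Fréchet distance for uncertain curves. arXiv:2004.11862.

[5] K. Buchin, M. Löffler, T. Ophelders, A. Popov, J. Urhausen, K. Verbeek. Computing the Fréchet distance between uncertain curves in one dimension. arXiv:2105.09922.

[6] K. Buchin, T. Ophelders, B. Speckmann. SETH says: Weak Fréchet distance is faster, but only if it is continuous and in one dimension. *SODA*, 2019.

[7] P. Chambart, Ph. Schnoebelen. Post embedding problem is not primitive recursive, with applications to channel systems. *FSTTCS*, 2007.

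[8] J. V. Deshmukh, R. Majumdar, V. S. Prabhu. Quantifying conformance using the Skorokhod metric. *CAV*, 2015.

[9] I. Dinur, O. Regev, C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica* 25, 2005.

[10] V. Halava, T. Harju, H. J. Hoogeboom, M. Latteux. Equality sets for recursively enumerable languages. *RAIRO Theor. Inform. Appl.* 39, 661–675, 2005.

[11] C. Le Guernic, A. Girard. Reachability analysis of linear systems using support functions. *Nonlinear Anal. Hybrid Syst.* 4, 2010.

[12] R. Majumdar, V. S. Prabhu. Computing the Skorokhod distance between polygonal traces. *HSCC*, 2015. arXiv:1410.6075.

[13] R. Majumdar, V. S. Prabhu. Computing distances between reach flowpipes. arXiv:1602.03266, 2016.

[14] M. Wrochna. A note on hardness of promise hypergraph colouring. arXiv:2205.14719.

[15] A. A. Zykov. On some properties of linear complexes. *Mat. Sbornik* 24, 1949.

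## 8 Appendix

**Proof of Lemma 2.** The *depth* of a point $x$ is $\max\{0,-x_1\}$. A *separator* of depth $h$ is the polygonal trace $0,(-h,0,\dots,0),0$. We build the pipes from units.

* Unit $i$ of $R_1$ is a separator followed by $A_i$. The separator has depth 13 if $i=0$, and 11 otherwise.
* Unit $i$ of $R_2$ is a separator followed by $B_i$. The separator has depth 12 if $i\in C$, and 10 otherwise.

Clip every coordinate of unit $i$ to $[-H_i,H_i]$, where
$$H_i=\max\{0,\ H+4-|i|/N\}.$$
Units with $|i|\le4N$ are unchanged. The others are single polygonal traces and remain so. Units with $|i|\ge(H+4)N$ become identically zero and are dropped. Concatenate the remaining units in order, on the time interval $[0,1]$. This takes polynomial time. Choices $\omega$ correspond to pairs $f\in\mathsf{Fp}(R_1)$, $g\in\mathsf{Fp}(R_2)$.

*Upper bound.* For $c\in C$, match unit $i$ of $f$ with unit $i+c$ of $g$, for all $i$. Before clipping, matched separators differ in depth by 1. Clipping replaces a coordinate $x$ by the median of $-H_i,x,H_i$. A median changes by at most the largest change in its arguments, and $|H_i-H_{i+c}|\le1$. So $\mathcal D_F(f,g)\le\max\{1,\mathrm{cost}(\omega,c)\}$. By (1), $V\le\max\{1,W\}$.

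*Lower bounds.* Suppose a retiming $r$ has $\|f-g\circ r\|\le\delta<3$ everywhere. For $|i|\le2N+2$, let $s_i$ be the deepest time of separator $i$ of $f$. Then $r(s_i)$ lies in a separator $j(i)$ of $g$, at depth greater than 8.

Between $s_i$ and $s_{i+1}$, the depth of $f$ decreases to 0, stays there, and then increases. So $g$ has depth below 3 somewhere between $r(s_i)$ and $r(s_{i+1})$, which gives $j(i+1)>j(i)$.

Suppose $j(i)<j<j(i+1)$ for some $j$. Then $H_j\ge\min\{H_{j(i)},H_{j(i+1)}\}>8$, so separator $j$ of $g$ has depth greater than 8. Between $s_i$ and $s_{i+1}$, the depth of $f$ would be below 3, then above 5, then below 3 again. This is impossible.

Thus $j(i)=i+c$ for a constant $c$. Since $f(s_0)$ has depth 13, separator $c$ of $g$ has depth greater than 10. Therefore $c\in C$.

For $|i|\le2N+1$, restrict $r$ to $[s_i,s_{i+1}]$. Apply to both traces the 1-Lipschitz map that replaces $x_1$ by $\max\{x_1,0\}$. This collapses the separators to $0$ and leaves $a_i$ and $b_{i+c}$, neither of which was clipped. Hence $\mathcal D_F(a_i,b_{i+c})\le\delta$. All pairs with $|i|\ge2N+1$ equal $(Q_A,Q_B)$, so $\mathrm{cost}(\omega,c)\le\delta$. With (1), this proves $V\ge\min\{3,W\}$.

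Finally, $c$ is determined by $r(s_0)$ and does not depend on $\omega$. If $\Phi(R_1(s),R_2(r(s)))\le\delta<3$ for all $s$, the same $c$ therefore serves every $\omega$, and $W^\dagger\le\delta$. This proves $\beta\ge\min\{3,W^\dagger\}$. ∎

**Proof of Lemma 4.** Introduce a symbol $\xi_v$ for each root $v$ and a symbol $\xi_e$ for each $e\in\bigcup_\ell E_\ell$. Let $M$ be the number of symbols. Call an integer combination of them *short* if the absolute values of its coefficients sum to at most $2k+3$. There are at most $B=(2M+1)^{2k+3}$ short combinations.

Assign values in $\{1,\dots,B+1\}$ to the symbols one at a time, so that no nonzero short combination vanishes. This is the usual greedy construction of Sidon-type sets. It succeeds because each combination excludes at most one value of its last symbol, and it takes polynomial time.

Put $c_e=\xi_e$. If $x$ is reached from the root $v$ by taking the $e_0$-child, then the $e_1$-child, and so on up to $e_{\ell-1}$, put
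$$\mathrm{pos}(x)=\xi_v+\sum_{j<\ell}(-1)^j\xi_{e_j}.$$
The equations $\mathrm{pos}(x)=\mathrm{pos}(y)$ and $\mathrm{pos}(y)-\mathrm{pos}(x)=c_e$ involve short combinations. So they hold only if they hold formally. The formal sum determines the node, so positions are distinct.

A symbol has the same sign in every position in which it occurs. The second equation therefore forces the symbols of one node to be those of the other together with $\xi_e$. A node of level $\ell$ has exactly one symbol from each of $E_0,\dots,E_{\ell-1}$, so one node is the $e$-child of the other. The converse follows from the alternating signs. ∎

**Proof of Lemma 5.** Fix a recursively enumerable, undecidable language $L\subseteq\Gamma^*$. By [10], there are an alphabet $\Theta$, morphisms $g_1,g_2$ on $\Theta^*$, and a letter $a$ such that
$$L=\{\pi(t):\ t\in\Theta^*,\ g_1(t)=a\,g_2(t)\},$$
where $\pi$ deletes the letters outside $\Gamma$.

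Build a directed graph with a hub $o$. For each $\theta\in\Theta$, add a cycle through $o$ of length at least 2, whose other vertices are new. Give each arc three labels $\mathsf{top},\mathsf{bot},\mathsf{out}$, each a letter or empty. Choose the length and the labels so that the cycle spells $g_1(\theta)$, $g_2(\theta)$ and $\pi(\theta)$ respectively. Let $\mathsf{src}$ and $\mathsf{tgt}$ give the endpoints of an arc.

Add two special arcs. The arc $\vdash$ has target $o$, $\mathsf{bot}$ label $a$ and $\mathsf{out}$ label $\vdash$. The arc $\dashv$ has source $o$ and $\mathsf{out}$ label $\dashv$. Their other labels and endpoints are empty.

Let $\Sigma$ contain all arcs, vertices and labels. The five maps become codings if we let them erase every letter that is not an arc. For $w\in\Gamma^*$, consider the equations
$$\mathsf{out}(z)={\vdash}\,w\,{\dashv},\qquad \mathsf{src}(z)=\mathsf{tgt}(z),\qquad \mathsf{top}(z)=\mathsf{bot}(z).\tag{2}$$
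If $w\in L$, with witness $t$, a solution consists of $\vdash$, the cycles spelling $t$, and $\dashv$.

Conversely, let $z$ solve (2). We may delete its non-arcs. The first equation says that $\vdash$ and $\dashv$ each occur once, in this order. If the first arc of $z$ were not $\vdash$, the second equation would make its source equal to its target, and no arc has this property. Likewise the last arc is $\dashv$.

The second equation now says that each arc starts where the preceding one ends. So the inner arcs form a closed walk from $o$, which spells some $t\in\Theta^*$. The first and third equations give $\pi(t)=w$ and $g_1(t)=a\,g_2(t)$. Thus $w\in L$.

It remains to express (2) as a subword system. Replace each equation by two opposite subsequence relations. For the first equation, use two constant nodes, both carrying ${\vdash}\,w\,{\dashv}$. Replace each of the four remaining relations $\psi(z)\sqsubseteq\phi(z)$ by
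$$\psi(z)\sqsubseteq z_1\sqsubseteq z_2\sqsubseteq z_3\sqsubseteq\phi(z),$$
with three new unknowns. The resulting graph consists of two pendant edges and four 4-cycles, all meeting at $z$. It is simple and bipartite, and only its constant words depend on $w$. ∎
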